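# Which Nonlinear Mixtures Have Diverse Influence? A Sharp Threshold at 3d Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sufficiently diverse influence* (SDI) condition of Nguyen and Fu constrains the Jacobian of a nonlinear mixture so that $d$ latent components can be identified from $m$ observed features. We ask which mixing functions can be approximated by decoders that satisfy SDI exactly and everywhere. The answer changes at $m=3d$. For $m<3d$, smooth SDI decoders are nowhere dense in the uniform norm, because of a topological obstruction. For $m\ge 3d$, every Lipschitz map is a uniform limit of smooth SDI embeddings with a common Lipschitz constant. Thus any latent coordinates, however entangled, become the exact solution of Jacobian volume maximization after an arbitrarily small change of the data. We deduce that no number of noiseless samples suffices for uniform recovery over Lipschitz SDI decoders. We also determine the order of curvature that the approximation requires, and show that real-analytic SDI decoders are nowhere dense for every $m$.

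## 1 Introduction

A nonlinear mixture model generates data as
$$
x=f(s),\qquad s\in\mathcal S\subset\mathbb R^d,\quad x\in\mathbb R^m, \tag{1}
$$
where $s$ is a random latent vector and the decoder $f$ is an unknown diffeomorphism onto its image. The aim is to recover $s$ from $x$, up to a permutation and element-wise maps. This is impossible without further assumptions, even for independent components [2, 3].

One remedy is to constrain the Jacobian $J_f$, for example by orthogonality [4] or sparsity [5]. Nguyen and Fu [1] proposed a constraint from convex geometry. Their *sufficiently diverse influence* (SDI) condition asks that the gradients $\nabla f_1(s),\dots,\nabla f_m(s)$ be well spread in a weighted $L_1$ ball at every $s$. They paired it with a learning criterion, *Jacobian volume maximization* (J-VolMax). They noted that SDI needs $m\ge2d$ and argued that it becomes easier to satisfy as $m$ grows.

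**Open Question.** These observations concern one Jacobian matrix at a time. The matrices must also fit together as the derivative of a single map, and the synthetic mixtures in [1] satisfy SDI only approximately. *Which mixing functions are close to a decoder that satisfies SDI everywhere?* If few are, SDI is a visible restriction on the data. If all are, the coordinates that it selects depend on details too fine to observe.

**Contributions.** Both cases occur, and we locate the boundary exactly.

- For $m\ge3d$, smooth SDI embeddings approximate every continuous map (Theorem 3.2). For a Lipschitz target, error $\varepsilon$ is achieved with bounded first derivatives and second derivatives of order $1/\varepsilon$. This order is optimal (Proposition 3.5).
- For $m<3d$, smooth SDI decoders stay an explicit distance away from almost every linear mixture, under any change of latent coordinates. The same holds for analytic SDI decoders and every $m$ (Theorem 3.3).
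- For $m\ge 3d$, no test based on finitely many noiseless samples can reliably tell the true latents from a prescribed entanglement of them, uniformly over Lipschitz SDI decoders (Theorem 3.6).

**Notation.** Throughout, $\mathcal S$ is compact and convex with nonempty interior. Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$ unless stated otherwise. Further conventions are in Appendix A.1.

## 2 Background

**Sufficiently Diverse Influence.** We use the rescaled form of [1, Assumption 3.1].

> **Assumption 2.1 (SDI at $s$).** There are weights $w_1(s),\dots,w_d(s)>0$ such that the vectors $z_i=\operatorname{diag}(w(s))^{-1}\nabla f_i(s)$ satisfy
>
> 1. $\mathcal B_2(1/\sqrt d)\subseteq\operatorname{conv}\{z_1,\dots,z_m\}\subseteq\mathcal B_1(1)$;
> 2. $\operatorname{conv}\{z_1,\dots,z_m\}^*\cap\operatorname{bd}\mathcal B_2(\sqrt d)=\{\pm1\}^d$.

An *SDI decoder* satisfies this at every $s\in\mathcal S$. Our lower bounds use only Condition 1 and allow arbitrary weights. Our constructions lie in the smaller class
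$$
\mathcal A_L=\big\{f\text{ smooth and injective}:\ \operatorname{conv}\{\nabla f_1(s),\dots,\nabla f_m(s)\}=\mathcal B_1(L)\ \ \forall s\in\mathcal S\big\}.
$$
Members of $\mathcal A_L$ are $L$-Lipschitz embeddings. They satisfy both conditions with $w_j\equiv L$, since a cube meets its circumscribed sphere exactly at its vertices.

**J-VolMax.** The criterion of [1] maximizes $\mathbb E\log\det(J_{\hat f}^\top J_{\hat f})$, evaluated at $\hat g(x)$. It ranges over autoencoders with $\hat f(\hat g(x))=x$ whose decoder gradients lie in $\mathcal B_1(C)$. For $f\in\mathcal A_L$, every maximizer recovers $s$ up to a signed permutation, a scale and a shift. This is the constant-weight case of [1, Theorem 3.2], and we verify it in Appendix A.3.

**Identifiability and Density.** Buchholz et al. [7] and Buchholz and Schölkopf [8] observed that identifiability within a dense class of decoders is fragile, because the class also approximates spurious solutions. Their examples are polynomial and piecewise linear maps, whose density is classical. For SDI, density is the question to be settled.

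## 3 Main Results: The Approximation Power of Diverse Influence

### 3.1 A Pointwise Constraint

**Motivation.** SDI forces an algebraic equation on the Jacobian. Let $J\in\mathbb R^{m\times d}$ have rows $J_1,\dots,J_m$, with $m\ge2d$. A *pairing* is a choice of $d$ disjoint pairs $\{p_k,q_k\}\subset[m]$. Define
$$
\sigma(J)=\min_{\text{pairings}}\ \sigma_{\min}\begin{bmatrix}J_{p_1}+J_{q_1}\\ \vdots\\ J_{p_d}+J_{q_d}\end{bmatrix}, \tag{2}
$$
where $\sigma_{\min}$ is the least singular value. The determinant of each matrix in (2) is a nonzero polynomial in $J$. Hence $\sigma(J)>0$ on an open set of full measure.

> **Lemma 3.1.** Suppose Condition 1 holds at $s$.
>
> (a) Then $m\ge2d$ and $\sigma(J_f(s))=0$.
>
> (b) If $m<3d$, there is an axis $j$ such that exactly one $z_i$ equals $e_j$ and exactly one equals $-e_j$.

The proof is in Appendix B. By (a), a random matrix with a density satisfies SDI with probability zero, however large $m$ is. In particular, SDI decoders are never dense in the $C^1$ norm. Data reveal values and not derivatives, so the issue is whether the equation $\sigma=0$ survives uniform limits.

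### 3.2 The Threshold

With $3d$ features, no constraint survives.

> **Theorem 3.2 (Universality).** For every $d\ge1$ there is a constant $C_d$ with the following property. Let $m\ge3d$, let $F:\mathcal S\to\mathbb R^m$ be $\Lambda$-Lipschitz with $\Lambda>0$, and let $L\ge C_d\Lambda$. For every $\varepsilon>0$ there is $f\in\mathcal A_L$ with
> $$\|f-F\|_{\mathcal S}\le\varepsilon$$
> whose second partial derivatives are bounded by $C_dL^2/\varepsilon$.

The construction has three stages. First, each axis $j$ receives two features that zigzag with gradients $\pm Le_j$. Second, these $2d$ features are made to follow $F$ by changing their gradients only on thin staircases. Third, $d$ spare features supply the gradients that are missing on the staircases. Each flat piece of a staircase goes to the spare indexed by its *normal direction*, whichever gradient it needs. Parallel pieces can be kept apart, so no spare is needed twice at one point. Appendix C gives the proof.

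With one feature fewer, approximation fails.

> **Theorem 3.3 (Obstruction).** Let $f$ satisfy Condition 1 at every point of $\mathcal S$. Suppose that either
>
> (i) $m<3d$ and $f$ is $C^d$, or
>
> (ii) $f$ is real analytic.
>
> Let $F$ be an affine map with Jacobian $J\in\mathbb R^{m\times d}$, and let $B\subset\mathbb R^d$ be a closed Euclidean ball of radius $r$. Then every continuous $h:B\to\mathcal S$ satisfies
> $$\|f\circ h-F\|_B\ \ge\ \frac{\sigma(J)\,r}{2\sqrt d}.$$

In case (i), Lemma 3.1(b) gives a cover of $\mathcal S$ by pieces on each of which some sum $f_p+f_q$ is nearly constant. At most $d$ pieces meet at any point. If $f\circ h$ were too close to $F$, we could move $B$ slightly and continuously into finitely many hyperplanes, contradicting Brouwer's theorem. Appendix D proves the theorem and the following consequence.

> **Corollary 3.4 (Sharp Threshold).** Smooth SDI embeddings are dense in $C(\mathcal S,\mathbb R^m)$ if $m\ge3d$, and nowhere dense if $m<3d$. Real-analytic SDI decoders are nowhere dense for every $m$.

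The order $1/\varepsilon$ in Theorem 3.2 cannot be improved, even with more features.

> **Proposition 3.5 (Cost in Curvature).** Let $F$ be $C^2$, with $\sigma_0=\sigma(J_F(s_0))>0$ at an interior point $s_0$. For all sufficiently small $\varepsilon$, every $C^2$ SDI decoder with $\|f-F\|_{\mathcal S}\le\varepsilon$ satisfies
> $$\max_{i,j}\|\partial_j^2(f_i-F_i)\|_{\mathcal S}\ \ge\ \frac{\sigma_0^2}{16d^2\varepsilon}.$$

**Discussion.**

*(i) Any coordinates can be made the identifiable ones.* Let $x=F(s)$ with $m\ge3d$, and let $h$ be a diffeomorphism of $\mathcal S$. Apply Theorem 3.2 to $F\circ h^{-1}$. After every data point is moved by at most $\varepsilon$, SDI holds exactly and every J-VolMax maximizer returns $h(s)$, up to the ambiguities above.

*(ii) Smooth and analytic decoders differ.* Networks with tanh or softplus activations are analytic. They are universal approximators, but those that satisfy SDI exactly are nowhere dense, regardless of width, depth or output dimension.

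### 3.3 Consequence for Learning

Uniform closeness alone does not hide a model from noiseless samples. Our construction has enough freedom to do that as well.

> **Theorem 3.6 (No Uniform Recovery).** Let $m\ge3d$, and let $s^{(1)},s^{(2)},\dots$ be i.i.d. with a density on $\mathcal S$. Let $h:\mathcal S\to\mathcal S$ be a bi-Lipschitz bijection. Suppose $F:\mathcal S\to\mathbb R^m$ and $F\circ h^{-1}$ are $\Lambda$-Lipschitz with $\Lambda>0$, and fix $L\ge C_d\Lambda$.
>
> For every $N$ and $\eta>0$ there are random decoders $f^0,f^1\in\mathcal A_L$, independent of the sample, such that $\|f^0-F\|_{\mathcal S}\le\eta$, $\|f^1\circ h-F\|_{\mathcal S}\le\eta$, and the laws of
> $$\big(s^{(n)},f^0(s^{(n)})\big)_{n\le N}\quad\text{and}\quad\big(s^{(n)},f^1(h(s^{(n)}))\big)_{n\le N}$$
> are within $\eta$ in total variation.

The true latent vector is $s$ in the first model and $h(s)$ in the second. Consider any test that receives the observations together with both candidates. By averaging, it picks the wrong candidate with probability at least $(1-\eta)/2$ for some fixed decoder in $\mathcal A_L$. The constant $L$ does not depend on $N$. The proof is in Appendix E.

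For example, take $s$ uniform on a Euclidean ball with $d\ge2$, and let $h$ rotate two coordinates by $45^\circ$. The two models then have the same latent distribution. If $m\ge4d$, we may apply the theorem to $m-d$ features, with $L\ge\sqrt2$, and append $s$ to the observations in both models. The decoders are then uniformly bi-Lipschitz, and the true encoder is one of two known linear maps. It is still impossible to decide uniformly which one.

This does not conflict with [1, Theorem 3.3]. That result concerns a maximizer of the population criterion when SDI holds at finitely many points.

## 4 Related Works

**Impossibility and Robustness.** The counterexamples of [2, 3] give different models with the same observed law. The class $\mathcal A_L$ has no such ambiguity, yet it cannot be learned uniformly. The closest earlier work is [7, 8], to which the link between density and fragility is due. We add a threshold for density under a Jacobian constraint, and a lower bound for noiseless samples with bounded derivatives. The latter uses Le Cam's method of comparing two mixtures. Positive stability results for nearly isometric decoders appear in [8, 9].

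**Scattering Conditions.** SDI adapts the sufficiently scattered condition of Tatli and Erdogan [6]. It is known that scattering forces points onto facets [10, 11], and the first step of Lemma 3.1 is an argument of that kind. Those works concern a single matrix, so compatibility between Jacobians does not arise.

**Differential Constraints.** Approximation by rapid oscillation goes back to Nash [12] and Kuiper [13], whose isometric embeddings are $C^1$. Convex integration gives Lipschitz solutions of differential inclusions almost everywhere [14], and local flexibility gives solutions on open dense sets [15]. Here we need a $C^\infty$ solution at every point, with the least possible number of outputs. Our use of functions that are constant on staggered cubes is borrowed from superposition theorems [16]. The lower bound is modeled on proofs of Lebesgue's covering theorem.

## 5 Conclusion

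Smooth SDI decoders pass from nowhere dense to dense at exactly $3d$ features. From that point on, SDI and a Lipschitz bound give no uniform finite-sample guarantee. Such a guarantee needs an additional restriction, and Proposition 3.5 suggests bounded curvature.

**Limitations and Future Works.** First, our constant $C_d$ is large and has not been optimized. Second, Theorem 3.3(i) uses the Morse–Sard theorem, which fails for $C^1$ functions [17]. We do not determine the threshold for $C^1$ decoders, or when SDI holds only almost everywhere. Third, $3d$ is the threshold for universality, and we do not claim that recovery is stable below it. Recovery rates under a curvature bound remain to be found.

## References

[1] H.-S. Nguyen and X. Fu. Diverse influence component analysis: A geometric approach to nonlinear mixture identifiability. *NeurIPS*, 2025. arXiv:2510.17040.

[2] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.

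[3] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

[4] L. Gresele et al. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

[5] Y. Zheng, I. Ng and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

[6] G. Tatli and A. T. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Trans. Signal Process.* 69, 2021.

[7] S. Buchholz et al. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023, Appendix E.

[8] S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

[9] W. Nelson, M. Fumero, T. Karaletsos and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970.

[10] K. Huang, N. D. Sidiropoulos and A. Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62, 2014.

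[11] M. Abdolali and N. Gillis. Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446.

[12] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[13] N. H. Kuiper. On $C^1$-isometric imbeddings. *Indag. Math.* 17, 1955.

[14] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157, 2003.

[15] C. Bär and B. Hanke. Local flexibility for open partial differential relations. arXiv:1809.05703.

[16] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. AMS* 71, 1965.

[17] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[18] A. Sard. The measure of the critical values of differentiable maps. *Bull. AMS* 48, 1942.

---

# Supplementary Material

## A Preliminaries

### A.1 Notation

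- $[m]=\{1,\dots,m\}$. The set $\mathcal B_p(r)$ is the closed $L_p$ ball of radius $r$ about the origin, and $K^*=\{v:v\cdot z\le1\ \forall z\in K\}$.
- $\|f\|_K=\sup_{x\in K}\|f(x)\|$. The closed $\rho$-neighborhood of $K$ is $K^\rho$.
- *Smooth* means $C^\infty$. Regularity on $\mathcal S$ means regularity on a neighborhood of $\mathcal S$.
- A smooth $g:\mathbb R^d\to\mathbb R$ is $\lambda$-Lipschitz exactly when $\|\nabla g\|_1\le\lambda$ everywhere.
- $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$, and $\pm t+\mathbb Z=(t+\mathbb Z)\cup(-t+\mathbb Z)$.
- To *mollify at radius $\rho$* is to convolve with a fixed smooth even probability density, rescaled to be positive exactly on $\{\|x\|<\rho\}$. This preserves Lipschitz bounds and moves a $1$-Lipschitz function by at most $\rho$.

### A.2 Background on Topology

**Morse–Sard Theorem [18].** Let $U\subset\mathbb R^d$ be open and let $g:U\to\mathbb R^k$ be $C^r$, with $r\ge\max(1,d-k+1)$. Then the image of $\{\operatorname{rank}J_g<k\}$ has measure zero.

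> **Lemma A.1.** Let $B$ be a closed Euclidean ball of radius $r$. If $\psi:B\to\mathbb R^d$ is continuous and $\psi(B)$ has measure zero, then $\max_B\|\psi(x)-x\|_2\ge r$.

*Proof.* Suppose the maximum is $r'<r$. For each $y$ within Euclidean distance $r-r'$ of the center, $x\mapsto y+x-\psi(x)$ maps $B$ into itself. Brouwer's theorem gives a fixed point, at which $\psi(x)=y$. So $\psi(B)$ contains a ball, a contradiction. ∎

### A.3 J-VolMax on $\mathcal A_L$

Let $f\in\mathcal A_L$, let $s$ have support $\mathcal S$, and let $(\hat f,\hat g)$ be a feasible $C^1$ pair. With $h=\hat g\circ f$ we have $J_f=J_{\hat f}J_h$, so $M=J_h^{-1}$ exists. The objective equals a constant plus $2\,\mathbb E\log|\det M|$.

The rows of $J_{\hat f}=J_fM$ include the rows of $LM$. Hadamard's inequality gives
$$
|\det M|\le\prod_j\|M_j\|_2\le\prod_j\|M_j\|_1\le(C/L)^d,
$$
with equality throughout exactly when $(L/C)M$ is a signed permutation. The choice $h(s)=(L/C)s$ is feasible and attains equality. Hence every maximizer attains it almost surely, and so everywhere by continuity. The signed permutation is constant because $\mathcal S$ is connected.

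## B Proofs of Lemma 3.1 and Proposition 3.5

*Proof of Lemma 3.1.* Put $P=\operatorname{conv}\{z_i\}^*$. Condition 1 gives $[-1,1]^d\subseteq P\subseteq\mathcal B_2(\sqrt d)$. For $u\in\{\pm1\}^d$, call $z_i$ *active at $u$* if $u\cdot z_i=1$.

The active vectors span $\mathbb R^d$. Otherwise some $v\ne0$ is orthogonal to all of them, and $u\pm tv\in P$ for small $t>0$. One of these two points has Euclidean norm greater than $\sqrt d$, which is impossible.

(a) Choose distinct indices $p_1,\dots,p_d$ active at $u$, and distinct $q_1,\dots,q_d$ active at $-u$. No index is active at both, so $m\ge 2d$. Each $z_{p_k}+z_{q_k}$ is orthogonal to $u$. This pairing gives a singular matrix in (2).

(b) Let $a_v$ be the number of $z_i$ equal to the vertex $v\in\{\pm e_1,\dots,\pm e_d\}$. Let $M$ be the number of vertices with $a_v=0$, and let $R$ be the number of indices $i$ for which $z_i$ is not a vertex.

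Draw $u$ uniformly. A vertex is active with probability $1/2$. Any other point of $\mathcal B_1(1)$ is active with probability at most $1/4$, since it must have norm one and $u$ must match at least two of its signs. There are always at least $d$ distinct active vectors, so
$$
d\le\frac{2d-M}{2}+\frac R4,\qquad\text{that is,}\qquad R\ge2M.
$$
Consequently
$$
m=\sum_va_v+R\ \ge\ \sum_va_v+2M\ \ge\ 2d+\#\{v:a_v\ne1\}.
$$
If $m<3d$, fewer than $d$ vertices have $a_v\neq1$. Some axis therefore has $a_{e_j}=a_{-e_j}=1$. ∎

*Proof of Proposition 3.5.* We have $|\sigma(J)-\sigma(J')|\le2d\max_{i,j}|J_{ij}-J'_{ij}|$. By Lemma 3.1(a), some $g=f_i-F_i$ and some $j$ satisfy $|\partial_jg(s_0)|\ge\Delta:=\sigma_0/(2d)$. Put $t=4\varepsilon/\Delta$. For small $\varepsilon$, the point $s_0+te_j$ lies in $\mathcal S$, and Taylor's formula gives
$$
2\varepsilon\ge|g(s_0+te_j)-g(s_0)|\ge4\varepsilon-\tfrac12t^2\|\partial_j^2g\|_{\mathcal S}.
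$$
Thus $\|\partial_j^2g\|_{\mathcal S}\ge\Delta^2/(4\varepsilon)$. ∎

## C Proof of Theorem 3.2

We first approximate slowly varying targets to within a constant, and then rescale. The following lemma localizes a gradient without increasing the Lipschitz constant.

> **Lemma C.1.** Let $K\subset\mathbb R^d$ be nonempty and compact, and let $0<\alpha\le1/10$. Let $g$ be smooth and $1$-Lipschitz, with $\langle g\rangle\le\alpha$ on $K$. There is a smooth $1$-Lipschitz $Y$, supported in $K^{8\alpha}$, with $|Y|\le1$ and $\nabla Y=\nabla g$ on $K$.

*Proof.* Take a smooth, $1$-periodic, $1$-Lipschitz function $S$ with $S(t)=t$ for $|t|\le1/8$. Write $v_+=\max(v,0)$. Let $M$ and $R$ be the mollifications at radius $\alpha$ of
$$
(u,v)\mapsto\max\{-v_+,\min\{u,v_+\}\}\qquad\text{and}\qquad x\mapsto6\alpha-\operatorname{dist}(x,K).
$$
Both are $1$-Lipschitz in the maximum norm, and hence so is $Y=M(S\circ g,R)$. Also $|Y|\le|S\circ g|+\alpha\le1$.

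We have $M(u,v)=u$ for $v\ge|u|+2\alpha$. On $K$, $R\ge5\alpha$ and $|S\circ g|\le\alpha$. So near each point of $K$, $Y$ differs from $g$ by a constant. Finally, $M(u,v)=0$ for $v\le-\alpha$, and $R\le-\alpha$ outside $K^{8\alpha}$. ∎

The next lemma contains the construction. The perturbations $\xi$ provide injectivity, and they are used again in Appendix E.

> **Lemma C.2.** There is $\kappa=\kappa(d)\in(0,1)$ with the following property. Let $m\ge3d$, and let $G_1,\dots,G_m:\mathbb R^d\to\mathbb R$ be smooth and $\kappa$-Lipschitz. There are smooth maps $\phi_i:\mathbb R^d\to\mathbb R$ and $\pi_i:\mathbb R^d\to\mathbb R^d$, and axes $j(i)$, such that the following hold. Write $\phi^\xi=(\phi_i+\xi_i\circ\pi_i)_{i\le m}$.
>
> (a) $|\phi_i-G_i|\le10$ and $|\pi_i(x)_{j(i)}-x_{j(i)}|\le8$.
>
> (b) If the $\xi_i$ are smooth and $2\kappa$-Lipschitz, then $\operatorname{conv}\{\nabla\phi_i^\xi(x)\}_{i\le m}=\mathcal B_1(1)$ for every $x$.
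>
> (c) If the $\xi_i$ are smooth and $\kappa$-Lipschitz, then $\phi^{\xi+\theta}$ is injective for almost every tuple of linear functions $\theta_i$ with $\|\nabla\theta_i\|_1<\kappa$.
>
> (d) The first two derivatives of $\phi_i$ and $\pi_i$ are bounded in terms of $d$ and a bound on the second derivatives of $G_i$.

*Proof.* Label $2d$ of the features by $(j,a)\in[d]\times\{1,2\}$ and call them *main*. Call $d$ further features *spares*, numbered by $k\in[d]$. For any remaining feature, take $\phi_i=G_i$ and $\pi_i=\mathrm{id}$. Put $j(i)=j$ for $i=(j,a)$, and $j(i)=1$ for all other features.

A *family* is an index $(j,a)\in[d]\times\{1,2,3\}$. The families with $a=3$ have no feature of their own. They mark the places where a zigzag turns.

**Step 1: Profiles and constants.** Put $\omega=(100\,d\,11^d)^{-1}$. Choose $\beta\le\omega/100$ with $1/\beta\in\mathbb N$, small enough for (5) below, and put $\tau=\beta/200$. Let $Z$ be the mollification of $\operatorname{dist}(t,16\mathbb Z)$ at radius $\tau/2$. Define
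$$
P_1(t)=Z(t+\tau/2),\qquad P_2(t)=-Z(t-\tau/2),\qquad P_3(t)=Z(t-4).
$$
These profiles have three properties.

*(P1) We have $|P_a|\le8$ and $|P_a'|\le1$, and $P_a(t)$ is within $\tau$ of $\pm t+\mathbb Z$.* This follows from the definition.

*(P2) For every $t$ and $v\in\{\pm1\}$, either $v\in\{P_1'(t),P_2'(t)\}$, or $P_3'(t)=v$ and $\langle P_3(t)\rangle\le\tau$.* At distance at least $\tau$ from $8\mathbb Z$, we have $P_1'=-P_2'\in\{\pm1\}$. Near zero, $P_2'=1$ on $[-\tau,0]$ and $P_1'=1$ on $[0,\tau]$, while $P_3(t)=4-t$. A shift by $8$ reverses all three derivatives and preserves $\langle P_3\rangle$.

*(P3) There is $c\in(0,1]$ with $\max_{a=1,2}|P_a(t)-P_a(t')|\ge c|t-t'|$ whenever $|t-t'|\le8$.* The function $Z$ is even, $16$-periodic and strictly increasing on $[0,8]$. If $t'\not\equiv t$ modulo $16$, equality of $P_1$ requires $t'\equiv-t-\tau$, and equality of $P_2$ requires $t'\equiv-t+\tau$. These are incompatible. One of $|P_1'|,|P_2'|$ always equals one. So $(P_1,P_2)$ smoothly embeds the circle $\mathbb R/16\mathbb Z$, which gives (P3).

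Choose a smooth $b$ with $b(0)=0$ whose derivative is $1$-periodic, takes values in $[0,c/6]$, and is supported in $\{\langle t\rangle\le\tau\}$. Require $\gamma:=b(1)>0$. Then $|b(t)-\gamma t|\le\gamma\le1$.

All these choices depend only on $d$. The constant $\kappa\le\gamma\beta/5$ is fixed in Step 6.

**Step 2: Levels and cubes.** For each family $i=(j,a)$ and each $n\in\mathbb Z^d$, define a level $\lambda_i(n)$ as follows.

- If $a=1$, it is a point of $\beta(\mathbb Z+\frac13)$ nearest to $G_i(n)/\gamma$.
- If $a=2$, it is a point of $\beta(\mathbb Z+\frac12)$ nearest to $G_i(n)/\gamma$.
- If $a=3$, it is zero.

Then $|\lambda_i(n)-\lambda_i(n')|\le2\beta$ whenever $\|n-n'\|\le5$. Since $\mathbb Z\subset\beta\mathbb Z$, two sets $\pm\lambda_i(n)+\mathbb Z$ with different values of $a$ are at least $\beta/6$ apart.

Choose radii $r_{i,n}\in[1,2]$ such that, whenever $\|n-n'\|\le5$,
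$$
\langle r_{i,n}\pm\lambda_{i'}(n')\rangle\ge4\omega,\qquad\text{and}\qquad\langle r_{i,n}\pm r_{i',n'}\rangle\ge4\omega\ \text{ if }(i,n)\ne(i',n'). \tag{3}
$$
The radii can be chosen one at a time. At each choice the excluded set has measure at most $4\cdot3d\cdot11^d\cdot8\omega<1$.

Let $Q_{i,n}=n+[-r_{i,n},r_{i,n}]^d$. For each $i$ these cubes cover $\mathbb R^d$. Let $\Sigma_i$ be the union of their boundaries, and let $n_i(x)$ be the lexicographically first $n$ with $x\in Q_{i,n}$. The function $n_i$ is locally constant off $\Sigma_i$.

Let $H_i$ be the mollification of $x\mapsto\lambda_i(n_i(x))$ at radius $\omega$. Then
$$
H_i(x)=\lambda_i(n_i(x))\ \text{ if }\operatorname{dist}(x,\Sigma_i)\ge\omega,\qquad|H_i-\lambda_i(n)|\le2\beta\ \text{ on }Q_{i,n}^\omega. \tag{4}
$$
Differentiating the kernel gives $\|\nabla H_i\|_1\le C\beta/\omega$, with $C$ depending only on $d$. We choose $\beta$ so that
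$$
\|\nabla H_i\|_1\le1/2. \tag{5}
$$

**Step 3: Main features.** For each family $i=(j,a)$, put
$$
\Phi_i(x)=P_a(x_j),\qquad W_i=\{x:\langle H_i(x)-\Phi_i(x)\rangle\le\tau\}.
$$
For $a\in\{1,2\}$, define
$$
\phi_i=\Phi_i+b(H_i-\Phi_i),\qquad\text{so that}\qquad\nabla\phi_i=(1-b')\nabla\Phi_i+b'\nabla H_i. \tag{6}
$$
Here $b'$ is evaluated at $H_i-\Phi_i$. It follows that $\nabla\phi_i=\nabla\Phi_i$ off $W_i$, and that $\|\nabla\phi_i\|_1\le\max\{|P_a'(x_j)|,1/2\}$ everywhere.

By (4), $|\gamma H_i-G_i|\le\frac52\gamma\beta+2\kappa\le1$. Since $\phi_i$ is within $\gamma$ of $(1-\gamma)\Phi_i+\gamma H_i$, we get $|\phi_i-G_i|\le10$.

The function $|P_a'|$ is $8$-periodic and has a zero. Choose a smooth nondecreasing $\zeta_a$ with $\zeta_a(0)=0$ and $\zeta_a(t+8)=\zeta_a(t)+8$, whose derivative is supported in $\{|P_a'|\le1/2\}$. Set $\pi_i(x)=\zeta_a(x_j)e_j$. This proves (a) for the main features.

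**Step 4: Cutting $W_i$ into patches.** For each family $i=(j,a)$ and each $n$, define the following compact sets, discarding empty ones.

- The *tread* is $\{x\in W_i:n_i(x)=n,\ \operatorname{dist}(x,\Sigma_i)\ge\omega\}$. Assign it to spare $j$ and give it size $\alpha=\tau$.
- For each facet $\Gamma$ of $Q_{i,n}$, the *riser* is $W_i\cap\Gamma^\omega$. If $\Gamma$ is normal to $e_k$, assign the riser to spare $k$. Give it size $\alpha=3\beta$.

We call these sets *patches*. As $n$ varies they cover $W_i$. By (4), each satisfies
$$
\langle\Phi_i-\lambda_i(n)\rangle\le\alpha. \tag{7}
$$

*Claim: the $10\alpha$-neighborhoods of the patches assigned to spare $k$ are pairwise disjoint.*

On such a riser, $x_k$ is within $\omega$ of $\pm r_{i,n}+\mathbb Z$. On such a tread, $x_k$ is within $2\tau$ of $\pm\lambda_i(n)+\mathbb Z$, by (7) and (P1). Consider two patches, coming from $(i,n)$ and $(i',n')$.

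1. If $\|n-n'\|\ge6$, or if they are risers of opposite facets of one cube, they are at least $1$ apart.
2. In every other case involving a riser, (3) shows that they are at least $2\omega$ apart.
3. Two treads of one family are at least $2\omega$ apart, since a segment joining them crosses $\Sigma_i$.
4. Two treads of different families have the same axis $k$, and so different values of $a$. They are at least $\beta/6-4\tau>20\tau$ apart.

Since $2\omega>60\beta$, the claim follows.

**Step 5: Spare features.** For a patch $K$ coming from $(i,n)$, apply Lemma C.1 to $g=\Phi_i-\lambda_i(n)$, and call the result $Y_K$. Write $n_K=n$. Let $\chi_K$ be the indicator of $K^{9.5\alpha}$ mollified at radius $\alpha/2$. It equals one on $K^{9\alpha}$ and is supported in $K^{10\alpha}$.

If feature $\ell$ is spare $k$, define
$$
\pi_\ell(x)=x+\sum_K\chi_K(x)(n_K-x),\qquad\phi_\ell=\sum_KY_K+G_\ell\circ\pi_\ell,
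$$
where the sums run over the patches assigned to spare $k$. The sums are locally finite, and their terms have disjoint supports. Hence $\|\pi_\ell(x)-x\|\le3$, and $\pi_\ell$ is constant on each $K^{9\alpha}$.

This proves (a) for the spares. Statement (d) also follows, since every kernel, scale and profile depends only on $d$.

**Step 6: The convex hull.** The Lipschitz constants of all $\pi_i$ have a bound $A$ depending only on $d$. Fix $\kappa\le\gamma\beta/5$ with $3\kappa A\le c/4$, and let the $\xi_i$ be $2\kappa$-Lipschitz.

First, all gradients lie in $\mathcal B_1(1)$.

- For a main feature, $\nabla(\xi_i\circ\pi_i)$ has norm at most $1/4$. It vanishes unless $|P_a'(x_j)|\le1/2$, and there $\|\nabla\phi_i\|_1\le1/2$.
- For a spare, the gradient equals $\nabla Y_K$ on each of its sets $K^{8\alpha}$. Elsewhere it has norm at most $3\kappa A$.
- For a remaining feature, the norm is at most $3\kappa$.

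Second, every vertex is attained. Fix $x$, an axis $j$ and a sign $v$. By (P2), some family $i=(j,a)$ has $\nabla\Phi_i(x)=ve_j$, and either $a\le2$ or $x\in W_i$. If $x\in W_i$, then $x$ lies in a patch of family $i$, whose spare has gradient $ve_j$ at $x$. If $x\notin W_i$, then $i$ is a main feature. Its gradient is $ve_j$ by (6), because $\zeta_a'(x_j)=0$. This proves (b).

**Step 7: Injectivity.** Put $D(x,y,\theta)=\phi^{\xi+\theta}(x)-\phi^{\xi+\theta}(y)$. For each main feature,
$$
\operatorname{Lip}(\phi_i^{\xi+\theta}-\Phi_i)\le\tfrac c6\cdot\tfrac32+\tfrac c4=\tfrac c2. \tag{8}
$$
By (P3), $D\ne0$ whenever $0<\|x-y\|\le8$.

Now suppose $|x_j-y_j|>8$ for some $j$. We show that the derivative of $D$ in $(x,y,\theta)$ has rank at least $2d+1$.

For the $d$ spares and the two main features of axis $j$, we have $\pi_i(x)_j\ne\pi_i(y)_j$. Varying the $j$th coefficient of $\theta_i$ therefore changes $D_i$ and no other component. This gives $d+2$ coordinate directions.

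For each $l\ne j$, choose a main feature $(l,a)$ with $|P_a'(x_l)|=1$. By (8), the derivatives of these $d-1$ further components in the variables $x_l$, $l\ne j$, form a strictly diagonally dominant matrix. The rank is therefore at least $(d+2)+(d-1)$.

Thus the zeros of $D$ with $x\ne y$ lie in countably many submanifolds of dimension $2d+md-(2d+1)=md-1$. Their projection to $\theta\in\mathbb R^{md}$ has measure zero. This proves (c). ∎

*Proof of Theorem 3.2.* Take $C_d\ge1/\kappa$ and $\delta=\varepsilon/(12L)$. Extend each $F_i$ to a $\Lambda$-Lipschitz function on $\mathbb R^d$. Let $G_i$ be the mollification at radius one of $x\mapsto F_i(\delta x)/(L\delta)$. It is $\kappa$-Lipschitz, and its second derivatives are bounded in terms of $d$.

Apply Lemma C.2. Choose $\theta$ as in (c), with $\xi=0$, so small that $|\theta_i\circ\pi_i|\le1$ on $\mathcal S/\delta$. Set
$$
f(s)=L\delta\,\phi^\theta(s/\delta). \tag{9}
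$$
By (b) and (c), $f\in\mathcal A_L$. By (a), $\|f-F\|_{\mathcal S}\le L\delta(10+1+1)=\varepsilon$. By (d), the second derivatives of $f$ are at most $L/\delta=12L^2/\varepsilon$ times a constant depending only on $d$. Enlarging $C_d$ completes the proof. ∎

## D Proofs of Theorem 3.3 and Corollary 3.4

We first turn Lemma 3.1(b) into a finite closed cover.

> **Lemma D.1.** Let $m<3d$, and let $f$ be $C^d$ and satisfy Condition 1 on $\mathcal S$. For every $\eta>0$ there are a finite closed cover $\{E_\nu\}$ of $\mathcal S$, pairs $\{p_\nu,q_\nu\}\subset[m]$ and numbers $c_\nu$ such that:
>
> (a) $|f_{p_\nu}+f_{q_\nu}-c_\nu|\le\eta$ on $E_\nu$;
>
> (b) each point lies in at most $d$ of the sets, and their pairs are disjoint.

*Proof.* The function $\mu_j=\max_i|\partial_jf_i|$ is continuous and positive. Consider the nonempty sets among
$$
K_{jpq}=\{s\in\mathcal S:\nabla f_p(s)=\mu_j(s)e_j=-\nabla f_q(s)\}.
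$$
They are compact. For the axis given by Lemma 3.1(b), we have $w_j(s)=\mu_j(s)$. Hence each $s$ has an axis $j$ for which it lies in exactly one $K_{jpq}$.

For $\rho>0$, let $V_{jpq}$ be the set of $s\in\mathcal S$ such that
$$
\operatorname{dist}(s,K_{jpq})<\rho\quad\text{and}\quad\operatorname{dist}(s,K_{jpq})<\operatorname{dist}(s,K_{jp'q'})\ \ \forall(p',q')\ne(p,q).
$$
These sets form a relatively open cover of $\mathcal S$. For fixed $j$ they are pairwise disjoint.

If $K_{jpq}$ meets $K_{j'p'q'}$ and $j\ne j'$, then $\{p,q\}\cap\{p',q'\}=\emptyset$, since a nonzero gradient cannot lie on two axes. For small $\rho$, two sets $V$ meet only if the corresponding sets $K$ do. So the cover $\{V_{jpq}\}$ has property (b).

The gradient of $f_p+f_q$ vanishes on $K_{jpq}$. By the Morse–Sard theorem, $(f_p+f_q)(K_{jpq})$ is a compact null set. It is therefore covered by the interiors of finitely many disjoint closed intervals of length at most $\eta$. For small $\rho$, these intervals also contain $(f_p+f_q)(V_{jpq})$.

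Shrink $\{V_{jpq}\}$ to a closed cover of $\mathcal S$. Split each member into disjoint closed pieces according to the interval containing $f_p+f_q$, and let $c_\nu$ be the midpoint of that interval. ∎

*Proof of Theorem 3.3.* Write $\varepsilon=\|f\circ h-F\|_B$ and $\sigma=\sigma(J)$. We may assume $\sigma>0$.

(i) Take the cover from Lemma D.1. The closed sets $B_\nu=h^{-1}(E_\nu)$ cover $B$. Define the hyperplanes
$$
\Pi_\nu=\{y\in\mathbb R^d:F_{p_\nu}(y)+F_{q_\nu}(y)=c_\nu\}.
$$
A point of $B_\nu$ satisfies the equation of $\Pi_\nu$ up to an error of $2\varepsilon+\eta$.

Fix $x\in B$. The pairs with $x\in B_\nu$ are disjoint and number at most $d$, so they extend to a pairing. By (2), there is a point
$$
y(x)\in\bigcap_{\nu:\,x\in B_\nu}\Pi_\nu\qquad\text{with}\qquad\|y(x)-x\|_2\le\frac{\sqrt d\,(2\varepsilon+\eta)}{\sigma}.
$$
Choose an open Euclidean ball $O_x$ about $x$, of radius at most $\eta$, that meets only those $B_\nu$ which contain $x$. Take a finite subcover $\{O_{x_k}\}$ of $B$ and a subordinate partition of unity $\{\chi_k\}$. Put
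$$
\psi(x)=\sum_k\chi_k(x)\,y(x_k).
$$
Then $\psi$ is continuous and $\|\psi(x)-x\|_2\le\sqrt d(2\varepsilon+\eta)/\sigma+\eta$.

If $x\in B_\nu$ and $\chi_k(x)>0$, then $O_{x_k}$ meets $B_\nu$. Hence $x_k\in B_\nu$ and $y(x_k)\in\Pi_\nu$. By convexity, $\psi(x)\in\Pi_\nu$. So $\psi(B)$ lies in finitely many hyperplanes, and Lemma A.1 gives
$$
r\le\sqrt d\,(2\varepsilon+\eta)/\sigma+\eta.
$$
Letting $\eta\to0$ proves the bound.

(ii) For each pairing, consider $g=(f_{p_k}+f_{q_k})_{k\le d}$. By Lemma 3.1(a), the product of the finitely many analytic functions $\det J_g$ vanishes on $\mathcal S$. The interior of $\mathcal S$ is connected, so one factor vanishes identically. For that pairing, $g(\mathcal S)$ has measure zero by the Morse–Sard theorem.

Let $g_F=(F_{p_k}+F_{q_k})_{k\le d}$, which is an invertible affine map. Then $\psi=g_F^{-1}\circ g\circ h$ has null image and satisfies $\|\psi(x)-x\|_2\le2\sqrt d\,\varepsilon/\sigma$. Lemma A.1 gives the bound. ∎

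*Proof of Corollary 3.4.* Lipschitz maps are dense in $C(\mathcal S,\mathbb R^m)$, so Theorem 3.2 gives density for $m\ge3d$. For $m<2d$ there are no SDI decoders.

For $m\ge2d$, an arbitrarily small uniform change makes any continuous map affine on a small ball $B\subset\mathcal S$, with $\sigma(J)>0$. Apply Theorem 3.3 with $h$ the inclusion. The modified map lies outside the closure of the class in (i) or (ii), respectively. These closures therefore have empty interior. ∎

## E Proof of Theorem 3.6

We add a random smooth perturbation to each decoder. At the sample points it acts as independent noise, which hides the approximation error.

*Proof.* Put $F^0=F$ and $F^1=F\circ h^{-1}$. Put $t^{0,n}=s^{(n)}$ and $t^{1,n}=h(s^{(n)})$. Then $F^e(t^{e,n})=F(s^{(n)})$ for $e\in\{0,1\}$, and each $t^{e,n}$ has a density.

**Step 1: Separating the samples.** Choose $\ell>0$, and then $\rho\in(0,\ell/4)$, so small that the following event $\mathcal E$ has probability at least $1-\eta/4$. For each $e$ and $j$, the numbers $t_j^{e,1},\dots,t_j^{e,N}$ lie in distinct intervals $[k\ell,(k+1)\ell]$, at distance at least $2\rho$ from the endpoints.

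**Step 2: The random decoders.** Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,\ell)$ and equal to one on $[\rho,\ell-\rho]$. Choose $a\in(0,\eta/2]$ with $a\sup|\chi'|\le\kappa L$. Let the $U_{ik}$ be independent and uniform on $[-1,1]$, and define
$$
\Xi_i(t)=a\sum_kU_{ik}\,\chi(t-k\ell).
$$
The sum runs over the finitely many intervals that meet a coordinate projection of $\mathcal S$. Choose $\delta>0$ with
$$
8\delta\le\rho,\qquad12L\delta\le\eta/2,\qquad6NmL\delta/a\le\eta/4.
$$

Fix $e$, and carry out the construction leading to (9) for the target $F^e$ at scale $\delta$. Draw $\theta$ independently and uniformly from a sufficiently small ball. Then $\bar f(t)=L\delta\,\phi^\theta(t/\delta)$ is within $12L\delta$ of $F^e$ on $\mathcal S$.

The functions $\xi_i(x)=\Xi_i(\delta x_{j(i)})/(L\delta)$ are smooth and $\kappa$-Lipschitz. Set $f^e(t)=L\delta\,\phi^{\xi+\theta}(t/\delta)$, so that
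$$
f_i^e(t)=\bar f_i(t)+\Xi_i\big(\delta\,\pi_i(t/\delta)_{j(i)}\big). \tag{10}
$$
By Lemma C.2(b), (c) and Fubini's theorem, $f^e\in\mathcal A_L$ almost surely. Also $\|f^e-F^e\|_{\mathcal S}\le12L\delta+a\le\eta$.

**Step 3: Comparing the laws.** By Lemma C.2(a), the argument of $\Xi_i$ in (10) is within $8\delta\le\rho$ of $t_{j(i)}$. On $\mathcal E$, the last term of (10) at $t=t^{e,n}$ therefore equals $aU_{ik}$, with a different $k$ for each $n$.

Condition on $\theta$ and on a latent sample in $\mathcal E$. The $Nm$ observed numbers are then independent and uniform on intervals of length $2a$. Their centers are within $12L\delta$ of the numbers $F_i(s^{(n)})$. Moving all centers to these values changes the law by at most
$$
Nm\cdot\frac{12L\delta}{2a}\le\frac\eta4
$$
in total variation.

Adding the probability of $\mathcal E^c$, the law of $(s^{(n)},f^e(t^{e,n}))_{n\le N}$ is within $\eta/2$ of the law of
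$$
\big(s^{(n)},\,F(s^{(n)})+aV^{(n)}\big)_{n\le N},
$$
where the $V^{(n)}$ are independent and uniform on $[-1,1]^m$, independently of the sample. This last law does not depend on $e$. The triangle inequality completes the proof. ∎
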